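# THE PRICE OF SMALL FILTERS: A SHARP MARGIN LEARNING CURVE FOR STRIDE-ONE CONVOLUTIONAL NETWORKS ON GAUSSIAN HALFSPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rademacher bounds for convolutional networks grow with the filter size, which has been read as an argument for small filters. We determine how far such bounds can be improved for a basic learning problem. The networks are one-dimensional ReLU networks with $L\to\infty$ layers, fixed filter size $a$, stride one, no padding or biases, and unlimited channels. The inputs are Gaussian, of length proportional to $L$, and are labelled by a halfspace with evenly spread weights. We compute the best limiting margin error that kernel norm regularization can reach from $e^{\theta L+o(L)}$ samples, for every $\theta>0$. It vanishes exactly when $\theta\ge\log(2a)$. At equal receptive field, smaller filters therefore need exponentially more samples. The curve is attained through a network that encodes its input as sparse spikes, sends them through a single channel, and decodes them in its last layers.

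## 1 INTRODUCTION

The generalization of a convolutional neural network (CNN) is often explained by the size of its weights. Building on Neyshabur et al. (2015), Sokolić et al. (2016) bounded the empirical Rademacher complexity (ERC) of a CNN by the product of the Frobenius norms of its kernels, with a factor $2\sqrt a$ for each layer of filter size $a$. They concluded that small filters generalize better when this product is fixed. However, the norm needed to solve a task also depends on the filter size. In this work we fix the task and account for both effects.

Later work replaced the factor $2^L$ by a polynomial (Golowich et al., 2018; Galanti et al., 2023), and Vardi et al. (2022) proved worst-case lower bounds for one hidden layer. The norm needed to represent a function has been studied for two-layer linear CNNs (Jagadeesan et al., 2022) and for very deep CNNs with full-size filters (Wen & Jacot, 2024). With small filters, Yang et al. (2024) implement a single neuron under a norm bound exponential in the depth. Wang & Wu (2023) show that long-range interactions need linear depth in the absence of sub-sampling. To our knowledge, the exponential rate of the sample complexity of norm-regularized deep ReLU CNNs was not known, even for halfspaces.

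Under the assumptions of Section 1.1, we make two contributions:

- First, we find the optimal limiting margin error of norm regularization at every exponential sample size. The ERC bound without the factor $2^L$ certifies exactly this error, so no other generalization bound can improve the curve.
- Second, we find the exponential rate of the norm needed for the last layer to recover a given fraction of the input. The lower bound counts paths to just two pixels. We show that the same norm suffices to recover, with high probability, every pixel between them.

### 1.1 BACKGROUND

Fix $a\ge2$ and put $d=a-1$. The input has $N=dL+P$ pixels, indexed from zero. Layer $l$ has $N-dl$ positions, so the last layer has $P$. At position $p$ the network computes

$$f^0_p=x_p,\qquad f^l_p=\Big[\sum_{i=0}^{d}\mathbf K_{l,i}f^{l-1}_{p+i}\Big]_+,\qquad g(\mathbf x)=\sum_{p=0}^{P-1}\mathbf v_p^Tf^L_p. \tag{1}$$

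Each hidden layer may have any finite number of channels. Let

$$\|\mathbf K_l\|_F^2=\sum_i\|\mathbf K_{l,i}\|_F^2,\qquad K(g)=\|\mathbf v\|_2\prod_{l=1}^L\|\mathbf K_l\|_F,\qquad \mathcal G_B=\{g:K(g)\le B\}.$$

This is the class of Sokolić et al. with stride one and $P=M_L/k_L$. Its ERC is

$$\hat R_m(\mathcal G_B)=\frac1m\mathbb E_\xi\sup_{g\in\mathcal G_B}\Big|\sum_{i=1}^m\xi_ig(\mathbf x_i)\Big|,$$

where the $\xi_i$ are independent uniform signs.

All limits are taken with $a$ fixed, $L\to\infty$ and $P/N\to\rho\in[0,1)$. In particular, $N=O(L)$. The samples are independent, with $\mathbf x\sim\mathcal N(0,\mathbf I_N)$ and $y=\operatorname{sign}(\mathbf w^T\mathbf x)$ for a unit vector $\mathbf w$.

Write $\mathbf w_J$ for $\mathbf w$ with the entries outside $J$ set to zero. We assume that $\mathbf w$ is *evenly spread*:

$$\|\mathbf w_J\|_2^2=|J|/N+o(1)\quad\text{uniformly over intervals }J.$$

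Every choice of $\mathbf w\in\{\pm N^{-1/2}\}^N$ qualifies.

Let $K^*$ be the infimum of $K(g)$ over networks with $y_ig(\mathbf x_i)\ge1$ for all $i$. A learning rule is *norm-regularized* if its output obeys $K(\hat g)\le e^{o(L)}K^*$, with a deterministic $o(L)$ term. This includes margin maximization. It also includes minimizers of the hinge loss with weight decay of any positive strength, because the least sum of squared weights over rescalings of the layers is $(L+1)K(g)^{2/(L+1)}$.

We measure performance by the margin error $\operatorname{err}_\gamma(g)=\mathbb P(yg(\mathbf x)\le\gamma)$, which the ERC controls through a ramp loss (Bartlett & Mendelson, 2002).

## 2 Weight Norm Based Learning

We begin with the known upper bound. In our notation, Theorem 2 of Sokolić et al. reads

$$\hat R_m(\mathcal G_B)\le 2^{L+1/2}Ba^{L/2}\sqrt{P/m}\,\max_i\|\mathbf x_i\|_2.$$

We use the following version without $2^L$. A short proof is included for completeness.

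**Theorem 1** (after Golowich et al., 2018, and Galanti et al., 2023)**.** *For standard Gaussian inputs and all $a,L,P,m$,*

$$\mathbb E\hat R_m(\mathcal G_B)\le BPa^{L/2}\sqrt{2(L+1)\log(2a)/m}. \tag{2}$$

To state the main result, put $c_i=i-d/2$ and define

$$G(t)=\sum_{i=0}^d\cosh^2(tc_i),\qquad \Theta(u)=\sup_{t\ge0}\Big\{tud-\log\frac{G(t)}a\Big\}. \tag{3}$$

Here $G/a$ is the moment generating function of a variable that is zero with probability $1/2$ and is otherwise uniform on $\{-d,-d+2,\dots,d\}$. This variable has mean zero, and its largest value $d$ has probability $1/(2a)$. Its rescaled rate function $\Theta$ is therefore an increasing continuous bijection from $[0,1]$ to $[0,\log(2a)]$. Let $u(\theta)$ be the inverse, extended by $1$ for larger $\theta$, and set

$$E(\theta)=\frac1\pi\arccos\sqrt{\rho+(1-\rho)u(\theta)}. \tag{4}$$

**Theorem 2.** *In the setting of Section 1.1, suppose that $(\log m)/L\to\theta<\infty$, that $0<\gamma\le1/2$, and that $\log(1/\gamma)=o(L)$. Then the following hold for every $\epsilon>0$, with probability tending to one.*

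1. *Any given norm-regularized rule has $\operatorname{err}_\gamma(\hat g)\ge E(\theta)-\epsilon$.*
2. *If $\theta>0$, one norm-regularized rule, which does not depend on $\mathbf w$, has $\operatorname{err}_\gamma(\hat g)\le E(\theta)+\epsilon$.*

The proofs are in Section 4. We first discuss some consequences.

- The rule in part 2 minimizes a ramp loss within a ball on which (2) tends to zero. By part 1, no sharper analysis can certify a smaller limiting margin error for any norm-regularized rule, even if it uses the data distribution or the learned representation.
- The threshold for vanishing margin error is $(2a)^{L+o(L)}$ samples. If $P=1$, this is $(2a)^{N/(a-1)+o(N)}$, whose base decreases with $a$. Filters of size $3$, $5$ and $7$ need about $2.45^N$, $1.78^N$ and $1.55^N$ samples. A single layer of size $N$ represents $\mathbf w^T\mathbf x$ with $K=2$, so by (2) it needs only $O(N\log N)$ samples for fixed accuracy.
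- If $P=o(N)$ and $m=e^{o(L)}$, the margin error is at least $1/2-o(1)$.
- Some margin is necessary in part 1, since any network can be scaled to arbitrarily small norm without changing its sign. We allow every subexponentially small margin. We make no claim about the zero-margin error of the exact maximum-margin solution, or about efficient training.

## 3 Representations of Bounded Norm

Theorem 2 comes from comparing the norm needed to see the input with the norm needed to memorize the sample. Parkinson et al. (2024) used this kind of comparison to separate fully connected networks of depths two and three. To obtain a whole learning curve, we need both costs at their exact exponential rates.

**Theorem 3.** *Fix $u\in(0,1)$ and let $B_u=a^{-L/2}e^{L\Theta(u)/2}$.*

1. *For every network $g$ there is an interval $J$ of at most $udL+P$ pixels such that, for all $\mathbf x$,*
$$|g(\mathbf x)-g(\mathbf x_J)|\le \frac{K(g)}{B_u}\sqrt P\,\|\mathbf x\|_1. \tag{5}$$
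2. *Let $J_u$ consist of the pixels at distance at least $(1-u)dL/2$ from both ends, so that $|J_u|=udL+P+O(1)$. There are kernels with $\prod_l\|\mathbf K_l\|_F\le B_ue^{o(L)}$ and two designated last-layer units for each $q\in J_u$ with the following property. With probability $1-o(1)$ over a standard Gaussian input, these units are within $1/L$ of $[x_q]_+$ and $[-x_q]_+$, simultaneously for all $q\in J_u$.*

**Theorem 4.** *Suppose that $\log m=O(L)$. With probability $1-o(1)$ over $m$ standard Gaussian inputs, every $\mathbf y\in\mathbb R^m$ is interpolated by a network with*

$$K(g)\le a^{-L/2}e^{o(L)}\|\mathbf y\|_2. \tag{6}$$

- Part 1 of Theorem 3 is a uniform, large-deviation form of the effective receptive field of Luo et al. (2016). Part 2 shows that this is the only obstruction at the exponential scale.
- The non-linearity is essential in part 2. Remove the ReLUs, take $P=1$, and suppose that $g(\mathbf x)=\sum_j\beta_jx_j$ approximates one pixel with mean squared error $\epsilon<1/4$. By Parseval's identity, $|\sum_j\beta_j\zeta^j|\ge1/2$ on a fraction at least $1-4\epsilon$ of the unit circle. The same modulus is at most $\|\mathbf v\|_2\prod_l\|\sum_i\mathbf K_{l,i}\zeta^i\|_F$. Averaging logarithms over that set and using Jensen's inequality gives $K(g)^2\ge(1-4\epsilon)^L/4$. A linear CNN thus needs norm $e^{-o(L)}$ to recover even the central pixel. A ReLU CNN can do so at a rate arbitrarily close to $a^{-L/2}$.

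## 4 Proofs

The *cost* of a sequence of layers is the product of their Frobenius norms. All auxiliary networks below are bias-free. We repeatedly slide such a network along a signal.

**Lemma 5.** *Let $\Psi$ be a fully connected ReLU network with $D\ge2$ inputs, $r$ layers and cost $C$. Put $s=\lceil(D-1)/d\rceil$. There are $s+r$ layers of the form (1), of cost at most $\sqrt2(2D)^{s/2}C$, that map a scalar signal $z$ to $\Psi(z_p,\dots,z_{p+D-1})$ at each remaining position $p$.*

*Proof.* For $l\le s$, layer $l$ stores $[\pm z_{p+j}]_+$ for $0\le j\le\min(ld,D-1)$. Each of its at most $2D$ channels needs one weight of modulus one. The remaining layers apply $\Psi$ using tap zero only. Reading $z=[z]_+-[-z]_+$ contributes the factor $\sqrt2$. ∎

### 4.1 PROOF OF THEOREM 1

By homogeneity, take $\|\mathbf K_l\|_F\le1$ and $\|\mathbf v\|_2\le B$. Let $Z_{l,p}=\sup\|\sum_i\xi_if^l_p(\mathbf x_i)\|_2$, with the supremum over these kernels. Lemma 1 of Golowich et al. (2018) gives, for any class of vector-valued maps $F$ and any $\lambda>0$,

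$$\mathbb E_\xi\sup_{F,\,\|\mathbf W\|_F\le1}e^{\lambda\|\sum_i\xi_i[\mathbf WF(\mathbf x_i)]_+\|_2}\le2\,\mathbb E_\xi\sup_Fe^{\lambda\|\sum_i\xi_iF(\mathbf x_i)\|_2}.$$

Taking $F$ to be a window of $a$ positions yields

$$\mathbb Ee^{\lambda Z_{l,p}}\le2a\max_q\mathbb Ee^{\lambda\sqrt aZ_{l-1,q}}.$$

Each $Z_{0,q}$ is the modulus of an $\mathcal N(0,m)$ variable. Hence $\mathbb Ee^{\lambda Z_{L,p}}\le(2a)^{L+1}e^{\lambda^2a^Lm/2}$. Jensen's inequality and optimization in $\lambda$ give $\mathbb EZ_{L,p}\le\sqrt{2a^Lm(L+1)\log(2a)}$. Finally, $m\,\mathbb E\hat R_m\le B\sum_p\mathbb EZ_{L,p}$. ∎

### 4.2 PROOF OF THEOREM 3, PART 1

Assume $K(g)>0$. Define unit vectors $\kappa_l$ by $\kappa_{l,i}=\|\mathbf K_{l,i}\|_F/\|\mathbf K_l\|_F$, and let $\omega=\kappa_1*\dots*\kappa_L$. The ReLU is 1-Lipschitz, so induction on the layers gives

$$\|f^L_p(\mathbf x)-f^L_p(\mathbf x')\|_2\le\Big(\prod_l\|\mathbf K_l\|_F\Big)\sum_j\omega_j|x_{p+j}-x'_{p+j}|. \tag{7}$$

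For any unit vector $\kappa$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_i\kappa_ie^{ti}\Big)\Big(\sum_i\kappa_ie^{-ti}\Big)=\Big(\sum_i\kappa_i\cosh tc_i\Big)^2-\Big(\sum_i\kappa_i\sinh tc_i\Big)^2\le G(t).$$

Since $\omega\ge0$, it follows that $\omega_j\omega_{j'}e^{t(j'-j)}\le G(t)^L$. If $j'-j\ge udL$, optimizing over $t\ge0$ gives $\omega_j\omega_{j'}\le B_u^{-2}$.

The set $H=\{j:\omega_j>1/B_u\}$ therefore has diameter less than $udL$. Take $J=[\min H,\max H+P-1]$, or $J=\emptyset$ if $H$ is empty. For every $p$, each pixel outside $J$ has weight $\omega_j\le1/B_u$ in (7). Now (5) follows from $\sum_p\|\mathbf v_p\|_2\le\sqrt P\|\mathbf v\|_2$. ∎

### 4.3 PROOF OF THEOREM 3, PART 2

The network consists of an encoder, a long one-channel stack, and a decoder. The encoder and decoder have $o(L)$ layers.

Three ingredients are classical. Local extrema serve as shift-equivariant markers, as in winnowing (Schleimer et al., 2003). Many values are packed into the digits of one number, as in Bartlett et al. (1998). A sparse nonnegative vector is recovered from its moments through squared polynomials (see Fuchs, 2005; Donoho & Tanner, 2005).

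We use two elementary facts about bias-free networks. First, the maximum or minimum of $k$ numbers takes $O(\log k)$ layers of width $O(k)$ with bounded weights, since $\max(z,z')=[z-z']_++[z']_+-[-z']_+$. Second, if $\psi(z)=\sum_k\beta_k[z-t_k]_+$ with $\sum_k\beta_k=0$, then

$$\tilde\psi(z,r):=\sum_k\beta_k[z-t_kr]_+=\begin{cases}r\,\psi(z/r),&r>0,\\0,&r=0.\end{cases} \tag{8}$$

Thus a positive activation $r$ can stand in for a bias.

**Step 1: markers.** Put $\ell=\lceil L^{2/3}\rceil$ and $\Lambda=3\ell\lceil\log^2L\rceil$. Define

$$r_p=\Big[x_{p+\ell}-\max_{0\le i\le2\ell,\ i\ne\ell}x_{p+i}\Big]_+.$$

Call $p$ a *marker* if $r_p>0$. Distinct markers are always more than $\ell$ apart. With probability $1-o(1)$, the following hold.

(A) All $|x_q|\le\log L$, and every marker has $L^{-3}\le r_p\le2\log L$.

(B) Every run of $\Lambda$ consecutive pixel indices contains a marker.

For (A), use the Gaussian tail bound and note that some two pixels are within $L^{-3}$ of each other with probability $O(N^2L^{-3})$. For (B), a block of $3\ell$ pixels has its maximum in the middle third with probability $1/3$, and it then contains a marker. Disjoint blocks are independent, so (B) fails with probability at most $N(2/3)^{\log^2L}$.

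**Step 2: encoding.** Let $b=L^6+1$. For $\tau\in[0,1)$, define the staircase

$$\sigma(z)=L^3\sum_{k=0}^{b-2}\big([z-k-\tau]_+-[z-k-\tau-L^{-3}]_+\big).$$

If $z\in[0,b-1]$ lies outside its ramps, then $\sigma(z)\in\{0,\dots,b-1\}$ and $|\sigma(z)-z|\le1$. For uniform $\tau$, a fixed $z$ lies on a ramp with probability at most $L^{-3}$. Since $2N\Lambda L^{-3}\to0$, we can fix $\tau$ so that the following also has probability $1-o(1)$.

(C) None of the numbers $L^2[\pm x_{p+i}]_+/r_p$, for a marker $p$ and $0\le i<\Lambda$, lies on a ramp.

Assume (A), (B) and (C) from now on. By (A), these numbers lie in $[0,b-1]$. Number the pairs $(i,\pm)$ by $e(i,\pm)\in\{0,\dots,2\Lambda-1\}$, and set

$$C_p=\sum_{i,\pm}b^{e(i,\pm)}\,\tilde\sigma\big(L^2[\pm x_{p+i}]_+,r_p\big),\qquad h_p=r_p+C_{p+1}. \tag{9}$$

The signal $h$ is nonnegative. Each marker $p$ contributes the two entries $h_p=r_p$ and $h_{p-1}=C_p$, and all other entries vanish. At a marker, $h_{p-1}/h_p$ is an integer whose base-$b$ digits are the staircase values.

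The map from $(x_p,\dots,x_{p+\Lambda})$ to $h_p$ is a network with $O(\log L)$ layers, polynomial width, and weights at most $e^{O(\Lambda\log L)}$. By Lemma 5, the encoder has $O(\Lambda)$ layers and cost $e^{O(\Lambda\log^2L)}=e^{o(L)}$.

**Step 3: transmission.** The function $\log G$ is convex, and its derivative increases from $0$ to $d$ on $[0,\infty)$. Choose $t$ with $G'(t)/G(t)=ud$. This $t$ attains the supremum in (3). Define the positive unit filter

$$\kappa_i=\cosh(tc_i)/\sqrt{G(t)}.$$

Put $n=4\lceil dL/\ell\rceil+4=O(L^{1/3})$. Apply $T-n$ one-channel layers with filter $\kappa$, where $T=L-o(L)$ is chosen to make the total depth $L$. These layers have cost one. Their ReLUs act as the identity because $h\ge0$, so their output is

$$z_p=\sum_j(\kappa^{*(T-n)})_j\,h_{p+j}.$$

Let $\omega=\kappa^{*T}$, and let $I$ be the set of integers in $[(1-u)dL/2-\Lambda,\ (1+u)dL/2]$. We claim that

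$$\min_{j\in I}\omega_j\ge B_u^{-1}e^{-o(L)}. \tag{10}$$

The vectors $\mu_i^\pm=\kappa_ie^{\pm tc_i}/\sqrt{G(t)}$ are positive probability vectors on $\{0,\dots,d\}$, with means $(1\pm u)d/2$. The concave function $F(\mu)=\sum_i\mu_i\log(\kappa_i/\mu_i)$ satisfies

$$F(\mu^\pm)=\tfrac12\big(\log G(t)-tud\big)=\tfrac12\big(\log a-\Theta(u)\big).$$

For $j\in I$, choose a mixture $\mu$ of $\mu^+$ and $\mu^-$ with mean $j/T+o(1)$. There are integers $T_i=T\mu_i+o(L)$ with $\sum_iT_i=T$ and $\sum_iiT_i=j$: round $T\mu_i$ for $i\ge2$ and solve for $T_0,T_1$. They are positive for large $L$. Stirling's formula gives, uniformly in $j$,

$$\omega_j\ge\binom{T}{T_0,\dots,T_d}\prod_i\kappa_i^{T_i}=e^{TF(\mu)+o(L)}.$$

Concavity of $F$ now proves (10).

**Step 4: recovering the spikes.** We describe the decoder at position zero. Among $h_0,\dots,h_{dT}$, at most $n/2$ entries are nonzero. For $j\in I$ we therefore have the exact identity

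$$\omega_jh_j=\min_S\ \sum_{i=0}^{dT}\omega_ih_i\prod_{s\in S}\frac{(i-s)^2}{(j-s)^2}, \tag{11}$$

where $S$ ranges over the subsets of $\{0,\dots,dL\}\setminus\{j\}$ of size $n/2$. Indeed, all terms are nonnegative and the term $i=j$ equals $\omega_jh_j$. The other terms vanish when $S$ contains the rest of the support.

Each sum in (11) is a linear form in $z_0,\dots,z_{dn}$. To see this, write $\kappa(\zeta)=\sum_i\kappa_i\zeta^i$. For any polynomial $Q$,

$$(\zeta\partial_\zeta-s)(Q\kappa^M)=\big((\zeta Q'-sQ)\kappa+MQ\zeta\kappa'\big)\kappa^{M-1}.$$

Start from $\kappa^T$ and apply this operator twice for each $s\in S$. Each application raises the degree of $Q$ by at most $d$, and multiplies the $\ell_1$ norm of its coefficients by at most $O(L)$. We obtain

$$\sum_i\omega_i\prod_{s\in S}(i-s)^2\,\zeta^i=Q_S(\zeta)\,\kappa(\zeta)^{T-n},\qquad \deg Q_S\le dn,\quad\|Q_S\|_1\le L^{O(n)}.$$

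The sum in (11) thus equals $\sum_p(Q_S)_pz_p\big/\prod_{s\in S}(j-s)^2$, and the denominator is at least one.

There are $L^{O(n)}$ pairs $(j,S)$. All the minima in (11) can be computed by $O(n\log L)$ layers, each of norm at most $L^{O(n)}$. This depth does not depend on $T$, and the cost is $e^{O(n^2\log^2L)}=e^{o(L)}$.

One more layer divides coordinate $j$ by $\omega_j$ and returns $(h_j)_{j\in I}$. By (10), its norm is at most $B_ue^{o(L)}$.

**Step 5: recovering the pixels.** Let $D_e$ be the piecewise linear interpolation of the $e$-th base-$b$ digit on $\{0,\dots,b^{2\Lambda}\}$, extended by zero. For $(1-u)dL/2\le q\le(1+u)dL/2$, output

$$\hat x_q^\pm=L^{-2}\max_{q-\Lambda<p\le q}\tilde D_{e(q-p,\pm)}(h_{p-1},h_p). \tag{12}$$

If $p$ is not a marker, then $h_p=0$ or $h_{p-1}=0$. Its term vanishes by (8) and $D_e(0)=0$. If $p$ is a marker, its term is $r_p\,\sigma(L^2[\pm x_q]_+/r_p)$, which is within $r_p$ of $L^2[\pm x_q]_+$. At least one marker occurs by (B). Hence

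$$|\hat x_q^\pm-[\pm x_q]_+|\le2L^{-2}\log L\le1/L.$$

Formula (12) takes $O(\log L)$ layers whose widths and weights are at most $e^{O(\Lambda\log L)}$, so it costs $e^{o(L)}$.

Implement Steps 4 and 5 through Lemma 5 with $D=dn+1$. The whole network then has cost at most $B_ue^{o(L)}$. Events (A), (B) and (C) concern the entire input, so the decoder succeeds at all $P$ output positions at once. The corresponding translates of the decoded interval cover $J_u$. ∎

### 4.4 PROOF OF THEOREM 4

We interpolate on short patches and then amplify by averaging. For two-layer networks, memorization with total weight of order $\sqrt m$, up to logarithms, is due to Bubeck et al. (2020). A standard kernel argument suffices here.

**The patches are separated.** Let $D=\lceil\sqrt L\rceil$ and $\delta=e^{-L^{2/3}}$. Consider all patches of $D$ consecutive pixels in all samples. There are at most $mN$ of them, and with probability $1-o(1)$ each has norm at most $L^2$.

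Take two distinct patches $U,U'$, possibly overlapping. Each pair $(U_k,U_k')$ consists of two different Gaussian variables and shares a variable with at most two other pairs. We can therefore select at least $D/3$ pairs with no variable in common. They give $\lfloor D/6\rfloor$ independent $2\times2$ minors of the matrix $(U\ U')$.

A standard Gaussian $2\times2$ determinant has density $e^{-|z|}/2$. All these minors thus have modulus at most $\delta$ with probability at most $\delta^{\lfloor D/6\rfloor}=o((mN)^{-2})$. By a union bound and Lagrange's identity, with probability $1-o(1)$ all distinct patches satisfy

$$\|U\|_2\ge\delta/L^2,\qquad 1-\cos^2(U,U')\ge\delta^2/L^8. \tag{13}$$

**Interpolation on patches.** For $\mathbf s\sim\mathcal N(0,\mathbf I_D)$, the arc-cosine formula (Cho & Saul, 2009) states that

$$\mathbb E[\mathbf s^TU]_+[\mathbf s^TU']_+=\|U\|_2\|U'\|_2\,\phi(\cos(U,U')),$$

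where $\phi(0)=1/(2\pi)$, $\phi'(0)=1/4$ and $\phi''(z)=(1-z^2)^{-1/2}/(2\pi)$. All Taylor coefficients of $\phi$ are nonnegative. The coefficient of even order $k\ge2$ is at least $ck^{-3}$ for an absolute constant $c>0$.

By (13), there is an even $k=e^{o(L)}$ for which all off-diagonal entries $\cos^k(U,U')$ are at most $1/(2mN)$. The matrix $(\cos^k(U,U'))$ then has least eigenvalue at least $1/2$. Every entrywise power of the cosine matrix is positive semidefinite. The kernel matrix of the patches therefore has least eigenvalue

$$\lambda\ge ck^{-3}\delta^2/(2L^4)=e^{-o(L)}.$$

By the law of large numbers, there is a matrix $\mathbf W$ with some finite number $M$ of rows such that $\|\mathbf W\|_F^2\le2MD$ and the Gram matrix of the vectors $[\mathbf WU]_+$ is at least $(M\lambda/2)\mathbf I$. Any nonnegative vector $\mathbf h$ of values on the patches is then realized by $U\mapsto[\boldsymbol\alpha^T[\mathbf WU]_+]_+$, with

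$$\|\boldsymbol\alpha\|_2\|\mathbf W\|_F\le2\sqrt{D/\lambda}\,\|\mathbf h\|_2.$$

Lemma 5 implements this map with $o(L)$ layers and cost $e^{o(L)}\|\mathbf h\|_2$.

**Amplification.** Append $T=L-o(L)$ one-channel layers with the unit filter $\kappa=a^{-1/2}(1,\dots,1)$, and call their output $z$. Use the final layer and the readout, at constant cost, to compute

$$g=z_0-z_1=\sum_j\Delta_jh_j,\qquad\Delta_j=(\kappa^{*T})_j-(\kappa^{*T})_{j-1}.$$

The sequence $\kappa^{*T}$ is supported on fewer than $N$ consecutive indices and sums to $a^{T/2}$. There are thus indices $j_\pm$ with $\pm\Delta_{j_\pm}\ge a^{T/2}/N^2$.

On sample $i$, prescribe $h_{j_\pm}=[\pm y_i]_+/|\Delta_{j_\pm}|$ and zero on every other patch. Then $g(\mathbf x_i)=y_i$ and $\|\mathbf h\|_2\le N^2a^{-T/2}\|\mathbf y\|_2$, which proves (6). ∎

### 4.5 PROOF OF THEOREM 2

Given $\mathbf x_J$, the best predictor of $y$ is $\operatorname{sign}(\mathbf w_J^T\mathbf x)$. By rotational invariance, its error is $\pi^{-1}\arccos\|\mathbf w_J\|_2$.

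**Part 1.** There is nothing to prove if $u(\theta)=1$. Otherwise fix $u\in(u(\theta),1)$, so that $\Theta(u)>\theta$. Theorem 4 gives $K^*\le\sqrt m\,a^{-L/2}e^{o(L)}$ with probability $1-o(1)$. On this event,

$$K(\hat g)/B_u\le e^{-L(\Theta(u)-\theta)/2+o(L)}.$$

Let $J$ be the interval that Theorem 3 assigns to $\hat g$. By (5) and Markov's inequality, a fresh input satisfies $|\hat g(\mathbf x)-\hat g(\mathbf x_J)|\le\gamma$ with probability $1-o(1)$. Therefore

$$\operatorname{err}_\gamma(\hat g)\ge\mathbb P\big(y\hat g(\mathbf x_J)\le0\big)-o(1)\ge\frac1\pi\arccos\sqrt{\rho+(1-\rho)u}-o(1),$$

where the last step uses that $\mathbf w$ is evenly spread. Let $u\downarrow u(\theta)$.

**Part 2.** Let $\chi$ equal $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$, and be linear in between. Denote the population and sample means of $\chi(yg(\mathbf x))$ by $\mathcal L(g)$ and $\hat{\mathcal L}(g)$. Then $\operatorname{err}_\gamma\le\mathcal L$.

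Put $B=\sqrt m\,a^{-L/2}/N^2$. The rule returns a network whose empirical loss is within $1/L$ of the infimum over $K(g)\le\min(B,2K^*)$. It is norm-regularized by definition. If $2K^*<B$, that infimum is zero, so in all cases

$$\hat{\mathcal L}(\hat g)\le\inf_{\mathcal G_B}\hat{\mathcal L}+1/L.$$

Symmetrization, contraction applied to $\chi-1$, and Theorem 1 give

$$\mathbb E\sup_{\mathcal G_B}|\mathcal L-\hat{\mathcal L}|\le8\,\mathbb E\hat R_m(\mathcal G_B)=O(N^{-1/2}).$$

Hence $\mathcal L(\hat g)\le\inf_{\mathcal G_B}\mathcal L+o(1)$ with probability $1-o(1)$.

Fix $u\in(0,u(\theta))$. Take the kernels from part 2 of Theorem 3 and the readout

$$g(\mathbf x)=L\sum_{q\in J_u}w_q(\hat x_q^+-\hat x_q^-).$$

Since $\Theta(u)<\theta$, we have $K(g)\le B_ue^{o(L)}\le B$ for large $L$. With probability $1-o(1)$,

$$|g(\mathbf x)/L-\mathbf w_{J_u}^T\mathbf x|\le2\sqrt N/L\to0.$$

The variance of $\mathbf w_{J_u}^T\mathbf x$ tends to $\rho+(1-\rho)u>0$. So with probability $1-o(1)$, $g(\mathbf x)$ has the sign of $\mathbf w_{J_u}^T\mathbf x$ and modulus at least one. It follows that

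$$\mathcal L(g)\to\frac1\pi\arccos\sqrt{\rho+(1-\rho)u}.$$

Letting $u\uparrow u(\theta)$ completes the proof. ∎
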